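# On asymptotic minimaxity of kernel density estimates over a range of sample sizes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Bretagnolle and Mielniczuk proved that the risk of an adaptive kernel estimate of $f(0)$ cannot be reduced by a constant factor uniformly over densities with bounded second derivative. We ask whether this remains true for weighted sums of risks over several sample sizes. Let the kernel be bounded and integrable. Let the bandwidth be at most $n^{-\kappa}$, and either deterministic or computed from a separate, negligible part of the sample. Then some weighted sum can be reduced uniformly by a constant factor, unless the kernel satisfies an explicit dilation identity. The identity fails for all compactly supported kernels and for the Gaussian kernel. The same reduction is possible for the full-sample adaptive estimate, under a slightly stronger condition on its tuning exponents than the original one. In the opposite direction, we construct positive kernels for which, with suitable deterministic bandwidths, no such reduction is possible.

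*Key words:* Data dependent bandwidth, kernel estimator, Bayes risk, minimax estimate, Loewner matrix.

*Classification A.M.S.:* 62 G 05, 62 G 20, 62 C 20.

## 1. INTRODUCTION

Suppose that $X_1,X_2,\ldots$ are drawn independently from a density $f$ on the line, and that $f(0)$ is to be estimated with risk $R(f,T)=E_f(T-f(0))^2$. The symbol $T_n$ will stand for an arbitrary estimate based on $n$ observations. For a kernel $K$ put $K_h=h^{-1}K(\cdot/h)$, $\beta=\int K^2$ and

$$\hat f_{n,h}=n^{-1}\sum_{i=1}^n K_h(X_i).\tag{1.1}$$

Let $\mathcal F$ be the family of densities such that $f\le2$, $f(0)\ge1/2$, and $|f''|\le2$ on $[-1/4,1/4]$.

Bretagnolle and Mielniczuk [2] studied a version $f_n^*$ of Woodroofe's [16] adaptive estimate, in which $h$ is computed from pilot estimates of $f(0)$ and $f''(0)$. Using densities that belong to $\mathcal F$, they proved for smooth compactly supported kernels that

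$$\lim_n\ \inf_{T_n}\ \sup_{f\in\mathcal F}\ R(f,T_n)/R(f,f_n^*)=1.\tag{1.2}$$

For the deterministic choice $nh^5=C$ they obtained the lower bound $1-D(K)/C$.

The least favourable densities in their proof change with $n$, whereas a growing sample comes from one density. This suggests a stronger property. For a sequence of estimates $\varphi=(\varphi_n)$ define

$$V_N(\varphi)=\inf_{(\lambda_n),(T_n)}\ \sup_{f\in\mathcal F}\ \frac{\sum_n\lambda_nR(f,T_n)}{\sum_n\lambda_nR(f,\varphi_n)},\tag{1.3}$$

where $(\lambda_n)$ runs over finitely supported probability weights on $\{n\ge N\}$. Relation (1.2) concerns weights with a single atom. Can it be improved to $V_N\to1$?

The question has a Bayesian form. By the minimax theorem, (1.2) says that $f_n^*$ attains, up to a factor $1+o(1)$, the Bayes risk of some prior $\pi_n$. If one prior served for all $n$, then $V_N\to1$ would follow.

We show that the answer depends on the kernel, through the identity

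$$\int K(x)K(ux)\,dx=\frac{q\beta}{q-1}\cdot\frac{1-u^{q-1}}{1-u^q},\qquad 0<u<1.\tag{1.4}$$

Let $K$ be bounded and integrable. Let the bandwidth be at most $n^{-\kappa}$, and either deterministic or computed from $o(n)$ observations set aside for that purpose. Unless (1.4) holds for some $q>1$, we prove that $V_N\le1-c$ for large $N$, and that no fixed prior on $\mathcal F$ makes the estimate asymptotically Bayes. The constant $c>0$ depends only on $K$ and $\kappa$.

No compactly supported kernel satisfies (1.4). The conclusion extends to $f_n^*$ itself when its exponents, recalled in Section 4, satisfy $b<5\varepsilon/2$ and $\varepsilon<1/5$. Thus, much as in Stein's phenomenon, estimates which cannot be improved one at a time can be improved together.

Conversely, for each $q>1$ we construct a positive kernel satisfying (1.4) and a single prior for which (1.1) with $h=n^{-1/q}$ is asymptotically Bayes. For $q>5$ the prior lives on $\mathcal F$, so that $V_N\to1$.

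Earlier uniform comparisons concern one sample size at a time. This is the case for the nonlinear improvement of Sacks and Strawderman [9], for the bounds of Donoho and Liu [4], and for the recent van Trees bounds in [12] and [17]. In view of (1.2), no such comparison can give a constant gain over $f_n^*$. The superefficient estimates of Brown, Low and Zhao [3] gain at each fixed density, but not uniformly.

On the Bayesian side, linear smoothers have been derived from priors since Whittle [15]; see also Wahba [13] and Silverman [10]. Our construction belongs to this tradition. The closest precedent we know for our negative result is due to West [14]. He required kernel estimates to be exactly coherent as predictive densities, and was led to Laplace kernels. We require only asymptotic efficiency at one point, under an arbitrary prior, and we allow random bandwidths. The Laplace kernel reappears as the case $q=2$.

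The proof rests on an inequality between two sample sizes. For nearly Bayes kernel estimates, it shows that the divided differences of the Bayes risk, as a function of $1/n$, form the Gram matrix of the dilated kernels. Loewner's theorem then leads to (1.4).

*Note.* — The constant $c$, the weights and the improved estimates come from compactness and separation arguments, and are not explicit. We prove that (1.4) is necessary and that every $q>1$ occurs. We do not claim that (1.4) alone is sufficient.

## 2. THE COMPARISON OF SAMPLE SIZES

We work in a family larger than $\mathcal F$. Fix $0<s\le1$ and $L>0$, and let $\mathcal H=\mathcal H(s,L)$ consist of the densities such that

$$f\le2,\qquad f(0)\ge1/2,\qquad |f(x)-f(0)|\le L|x|^s\quad(|x|\le1/4).$$

By the mean value theorem, $\mathcal F\subset\mathcal H(1,5)$.

Priors are Borel probability measures for the $L^1$ distance, for which $f\mapsto f(0)$ is continuous on $\mathcal H$. Put $r(\pi,T)=\int R(f,T)\,\pi(df)$ and $B_n(\pi)=\inf_{T_n}r(\pi,T_n)$. We call $(\varphi_n)$ *asymptotically Bayes* for $\pi$ if $B_n(\pi)/r(\pi,\varphi_n)\to1$. The sequence $B_n(\pi)$ is nonincreasing, and the usual bias and variance bounds for the uniform kernel give

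$$B_n(\pi)\le Cn^{-\nu},\qquad \nu=2s/(2s+1).\tag{2.1}$$

Here and below, $C$ and $c'$ denote positive constants independent of $n$, $f$ and $\pi$.

We consider *split estimates*

$$\varphi_n=(n-m(n))^{-1}\sum_{m(n)<i\le n}K_{\hat h_n}(X_i)$$

under the following conditions:

(a) $K$ is bounded and integrable, and $\int K=1$;

(b) $m(n)=o(n)$, and $\hat h_n$ is a measurable function of $X_1,\ldots,X_{m(n)}$;

(c) for large $n$, $\underline h_n\le\hat h_n\le n^{-\kappa}$, with nonrandom $\underline h_n>0$ and $0<\kappa<1$.

Deterministic bandwidths correspond to $m(n)=0$.

For $x,y>0$ put

$$M(x,y)=\beta^{-1}\int K_{1/x}K_{1/y},$$

and put $M(x,y)=0$ if $xy=0$. The function $M$ is symmetric, continuous and homogeneous of degree one. It satisfies

$$M(x,x)=x,\qquad |M(x,y)|\le\sqrt{xy},\qquad |M(x,y)|\le C\min(x,y).\tag{2.2}$$

For $f\in\mathcal H$ and $h,h'\le\tau$, the Cauchy–Schwarz inequality yields

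$$\big|\operatorname{Cov}_f(K_h(X_1),K_{h'}(X_1))-\beta f(0)M(1/h,1/h')\big|\le\omega(\tau)/\sqrt{hh'},\tag{2.3}$$

where $\omega(\tau)=\int K^2(x)\min(2,C|\tau x|^s)\,dx+\tau(\int|K|)^2$ tends to $0$ with $\tau$. Considering the variance given $\hat h_n$, we obtain for large $n$

$$R(f,\varphi_n)\ge c'E_f(n\hat h_n)^{-1}\ge c'n^{\kappa-1}.\tag{2.4}$$

The first lemma is nonasymptotic. Fix a prior $\pi$. For bounded functions $k,l$ write $\bar k_n=n^{-1}\sum_{i\le n}k(X_i)$ and $v(k,l)=\int\operatorname{Cov}_f(k(X_1),l(X_1))\,\pi(df)$.

LEMMA 1. — *Let $n<m$, and put*

$$e=r(\pi,\bar k_n)-B_n,\qquad e'=r(\pi,\bar l_m)-B_m,\qquad d=\sqrt{B_n-B_m}+\sqrt e+\sqrt{e'}.$$

*Then*

$$(1/n-1/m)\,v(k,k)\le d^2,\tag{2.5}$$

$$\big|B_n-B_m-(1/n-1/m)\,v(k,l)\big|\le e+e'+d\big(\sqrt{me/n}+\sqrt{e'}\big).\tag{2.6}$$

*Proof.* — Expectations and $L^2$ norms refer to the joint law of $f$ and the sample. Let $\theta=f(0)$, and let $\theta_n$ be its posterior mean given $X_1,\ldots,X_n$. We have

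$$\|\bar k_n-\theta_n\|^2=e,\qquad\|\bar l_m-\theta_m\|^2=e',\qquad\|\theta_n-\theta_m\|^2=B_n-B_m,$$

so $\|\bar k_n-\bar l_m\|\le d$. Put $U_i=\bar k_i-\bar l_i$. Given $f$, the variable $\bar k_n-\bar k_m$ is centred and uncorrelated with $U_m$. Hence

$$\|\bar k_n-\bar l_m\|^2=(1/n-1/m)\,v(k,k)+\|U_m\|^2.$$

This proves (2.5) and $\|U_m\|\le d$. Comparing conditional means and variances, we also get $\|U_n\|^2\le(m/n)\|U_m\|^2$.

Let $\Delta=\int kf-\theta$ and $\Delta'=\int lf-\theta$. Then

$$E(\bar k_n-\theta)U_n=E\Delta(\Delta-\Delta')+v(k,k-l)/n,$$

$$E(\bar l_m-\theta)U_m=E\Delta'(\Delta-\Delta')+v(l,k-l)/m.$$

The right-hand sides add up to

$$(B_n+e)-(B_m+e')-(1/n-1/m)\,v(k,l).$$

On the left-hand sides we may replace $\theta$ by $\theta_n$ and $\theta_m$ respectively. Their absolute values are therefore at most $\sqrt e\,\|U_n\|$ and $\sqrt{e'}\,\|U_m\|$, and (2.6) follows. □

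We next solve the limiting form of (2.5) and (2.6). Put $\rho(x)=M(e^{x/2},e^{-x/2})$ and $k_\pm(y)=e^{y/2}K(\pm e^y)$. A change of variable and Plancherel's formula give

$$\rho(x)=\frac1\beta\sum_\pm\int k_\pm(y)k_\pm(y+x)\,dy=\frac1{2\pi\beta}\int e^{ixz}\big(|\hat k_+(z)|^2+|\hat k_-(z)|^2\big)\,dz.\tag{2.7}$$

Thus $\rho$ is a characteristic function. We use two classical facts.

(A) If a characteristic function agrees near $0$ with an analytic function, then its distribution has an exponential moment and it is analytic on the whole real line (Lukacs [8], Chapter 7).

(B) Let $\psi$ be continuously differentiable on an open interval. If all the matrices $[(\psi(t_i)-\psi(t_j))/(t_i-t_j)]$, with diagonal entries $\psi'(t_i)$, are positive semidefinite, then $\psi$ is analytic (Loewner [7]).

LEMMA 2. — *Let $I=\mathbb Q\cap(0,4]$. Suppose that $\psi:I\to\mathbb R$ and $w:I\to[0,\infty)$ satisfy*

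$$w(t)\le\frac{\psi(t)-\psi(t')}{t-t'}=M(w(t),w(t'))\qquad(t'<t).\tag{2.8}$$

*Then either $\psi$ is affine or $K$ satisfies (1.4) for some $q>1$.*

*Proof.* — If $w$ vanishes somewhere, then $\psi$ is constant. So let $w>0$. By (2.2) and (2.8), $w$ is nonincreasing and the difference quotient lies between $w(t)$ and $w(t')$. Thus $\psi$ extends to $(0,4]$ as an indefinite integral of a monotone extension of $w$.

Let $t'\uparrow t_0$ and $t\downarrow t_0$ through $I$, where $t_0\in(0,4)$. The last member of (2.8) tends to $M(w(t_0+),w(t_0-))$. By choosing the relative speeds of $t$ and $t'$, we can make the quotient tend to either $w(t_0+)$ or $w(t_0-)$. Hence $w$ is continuous, $\psi'=w$, and (2.8) holds throughout $(0,4)$.

The matrices in (B) are now the Gram matrices of the functions $\beta^{-1/2}K_{1/w(t_i)}$, so $\psi$ is analytic.

Suppose that $\psi$ is not affine. On an interval where $w'\ne0$, take $z=\log w(t)$ as a variable and write $dt=P(z)\,dz$. Apply (2.8) at the points $z\pm u$. For small $u$ we get

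$$\rho(2u)=\frac{\int_{-u}^ue^yP(z+y)\,dy}{\int_{-u}^uP(z+y)\,dy}=1+\frac{u^2}6\Big(1+2\frac{P'(z)}{P(z)}\Big)+O(u^4).$$

The left-hand side does not depend on $z$, so $P'/P$ is a constant, say $-q$. Therefore

$$\rho(2u)=\int_{-u}^ue^{(1-q)y}\,dy\Big/\int_{-u}^ue^{-qy}\,dy$$

for small $u$, and by (A) for all $u>0$.

By (2.2), $\rho(2u)=O(e^{-u})$ as $u\to\infty$. This excludes $q=1$, for which $\rho(2u)\sim2ue^{-u}$. It also excludes $q<1$, for which the exponential rate $|1-q|-|q|$ exceeds $-1$. Hence $q>1$ and

$$\rho(2u)=\frac{q\sinh((q-1)u)}{(q-1)\sinh(qu)},$$

which is (1.4) at the point $e^{-2u}$. □

In the second case $M$ is one of Stolarsky's means [11]. Related mean value equations are studied by Aczél and Kuczma [1].

We now turn Lemma 2 into an inequality that is linear in the risks. Linearity will allow us to average it over a pilot sample.

LEMMA 3. — *Suppose that $K$ satisfies (a), and that (1.4) fails for every $q>1$. For each $\eta>0$ there are $\tau>0$ and a finite set $S$, with $\{1,2,4\}\subset S\subset I$, having the following property.*

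*Let $\pi$ be a prior on $\mathcal H$ and let $n>0$. For $t\in S$, let the integers $n_t$ and the numbers $h_t$ satisfy $|tn_t/n-1|\le\tau$ and $0<h_t\le\tau$. Put $B(t)=B_{n_t}(\pi)$ and $e(t)=r(\pi,\hat f_{n_t,h_t})-B(t)$. Then*

$$3B(2)-2B(1)-B(4)\le\eta B(4)+\tau^{-1}\sum_{t\in S}e(t).\tag{2.9}$$

*Proof.* — Otherwise there is a sequence of counterexamples in which $\tau\to0$ and $S$ increases to $I$. Along it, for fixed $t'<t$,

$$n_{t'}/n_t\to t/t',\qquad n(1/n_t-1/n_{t'})\to t-t'.$$

In particular $0\le B(t)\le B(4)$ eventually, and the left-hand side of (2.9) is at most $2B(4)$. Since (2.9) fails, $B(4)>0$ and $e(t)/B(4)\le2\tau\to0$.

Put $\sigma=\int f(0)\,\pi(df)\ge1/2$ and $W(t)=\beta\sigma/(nh_tB(4))$. By (2.3) and homogeneity,

$$\frac{v(K_{h_t},K_{h_{t'}})}{nB(4)}=M(W(t),W(t'))+o(1)\sqrt{W(t)W(t')}.$$

Inequality (2.5) for the sizes $n_t<n_{t/2}$ shows that $W(t)$ stays bounded for each $t$. Pass to a diagonal subsequence along which $W(t)\to w(t)$ and $B(t)/B(4)\to\psi(t)$ for all $t\in I$.

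Dividing (2.5) and (2.6) by $B(4)$ and taking limits gives (2.8). By Lemma 2, $\psi$ is affine, so $3\psi(2)-2\psi(1)-\psi(4)=0$. But the failure of (2.9) makes this quantity at least $\eta$. □

## 3. THE CONSTRUCTION

Fix $q>1$. Let $Q$ be the positive decreasing solution on $[0,\infty)$ of

$$Q''(y)=y^{q-2}Q(y),\qquad Q(0)=1,\qquad Q(\infty)=0.$$

It is a multiple of $\sqrt y\,\mathsf K_{1/q}(2y^{q/2}/q)$, where $\mathsf K$ is the modified Bessel function of the second kind. Both $Q$ and $Q'$ are bounded and decay faster than every power of $y$. Define

$$K^{(q)}(x)=-Q'(|x|)/2.$$

In this section $K=K^{(q)}$ and $\alpha=K(0)$. This kernel is an even probability density, decreasing on $[0,\infty)$, and $\int_{|x|>y}K=Q(y)$. For $q=2$ it is the Laplace kernel. For $q>3$ it has a bounded continuous second derivative.

To check (1.4), put $Z=\int_0^\infty y^{q-2}Q(y)Q(uy)\,dy$. Integrating by parts in the two possible ways, we find

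$$2u\int K(x)K(ux)\,dx=\int_0^\infty Q'(y)\,uQ'(uy)\,dy=2\alpha-Z=2\alpha u-u^qZ.$$

Elimination of $Z$ gives $\int K(x)K(ux)\,dx=\alpha(1-u^{q-1})/(1-u^q)$. Letting $u\to1$ shows that $\alpha=q\beta/(q-1)$, so (1.4) holds. The case $u=1$ of the last display also gives

$$\int_0^\infty y^{q-2}Q^2(y)\,dy=4\int_0^\infty y^{2-q}K'(y)^2\,dy=2(\alpha-\beta).\tag{3.1}$$

Under our prior, $\sqrt f$ will be a smoothed and truncated Brownian motion run with the clock $|x|^{q-1}$. Put

$$x_j=e^{-\sqrt j},\qquad a_j=\Big(\frac18\int_{x_{j+1}}^{x_j}y^{q-2}\,dy\Big)^{1/2},\qquad \Phi_j(x)=\Phi\Big(\frac{|x|-x_{j+1}}{x_j-x_{j+1}}\Big).$$

Here $\Phi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let the $\xi_j$ be independent, with densities proportional to $e^{-u^2/2}\cos^2(\pi u/(2j))$ on $[-j,j]$. They are centred, and their variances and Fisher informations $I_j$ tend to $1$.

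Take a smooth density $f_0\le1$ equal to $1$ on $[-1/4,1/4]$, and a smooth density $f_1$ supported in $[1/8,1/4]$. For $j_0$ such that $x_{j_0}<1/8$, let $\pi_q$ be the law of

$$f=f_0(1+g)^2-f_1\int(2g+g^2),\qquad g=\sum_{j\ge j_0}\xi_ja_j\Phi_j.$$

This function has integral $1$. Put $\gamma=(q-1)/2$, so that $a_j\le Cx_j^\gamma$. For $0<\gamma'<\gamma$,

$$\sup|g|\le\sum_{j\ge j_0}ja_j,\qquad |g(x)-g(0)|\le|x|^{\gamma'}\sum_{j\ge j_0}ja_jx_{j+1}^{-\gamma'},\tag{3.2}$$

and both series converge. Moreover $x_j-x_{j+1}\ge c'x_j/\sqrt j$, so on $[x_{j+1},x_j]$ we have

$$|g'|\le Cj^{3/2}x_j^{\gamma-1},\qquad|g''|\le Cj^2x_j^{\gamma-2}.$$

If $q>5$, it follows that $g$ is twice continuously differentiable, also at $0$, and that its $C^2$ norm tends to $0$ uniformly as $j_0\to\infty$.

Given $L$ and $s<\gamma$, we can therefore fix $j_0$ so large that $f\ge1/2$ on $[-1/4,1/4]$ and $f\in\mathcal H(s,L)$, and also $f\in\mathcal F$ when $q>5$.

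LEMMA 4. — *Let $h=n^{-1/q}$ and $\sigma=\int f(0)\,\pi_q(df)$. Then $r(\pi_q,\hat f_{n,h})$ and $B_n(\pi_q)$ are both asymptotic to $\alpha\sigma/(nh)$.*

*Proof.* — Note that $1/(nh)=h^{2\gamma}$. Put

$$G=1+\sum_{j\ge j_0,\ x_j>\sqrt h}\xi_ja_j,\qquad \vartheta=\inf\{x_{j+1}/x_j:\ x_j\le\sqrt h\}.$$

Then $\vartheta\to1$, and $1+g(0)=G+o(1)$ uniformly in $(\xi_j)$. In particular $EG^2\to\sigma$.

We first bound the risk of $\hat f_{n,h}$ from above. By (2.3) its mean variance is $(\beta\sigma+o(1))/(nh)$. For $|x|\le1/8$,

$$f(x)-f(0)=2(1+g(0))(g(x)-g(0))+(g(x)-g(0))^2.$$

By (3.2) with $\gamma'>\gamma/2$ and the decay of $K$, the bias therefore equals

$$-2(1+g(0))\sum_j\xi_ja_jz_j+o(h^\gamma),\qquad 0\le z_j=\int K_h(1-\Phi_j)\le Q(x_{j+1}/h),$$

uniformly in $(\xi_j)$. The terms with $x_j>\sqrt h$ contribute $o(h^\gamma)$. The sum $\Lambda$ of the other terms $\xi_ja_jz_j$ is independent of $G$, and by (3.1)

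$$E\Lambda^2\le\frac{1+o(1)}8\int_0^\infty y^{q-2}Q^2(\vartheta y/h)\,dy=\frac{\alpha-\beta+o(1)}{4nh}.$$

The mean squared bias is thus at most $((\alpha-\beta)\sigma+o(1))/(nh)$, whence

$$r(\pi_q,\hat f_{n,h})\le(\alpha\sigma+o(1))/(nh).$$

For the lower bound we perturb $f$ in the direction of the kernel, as is done in [2], and use van Trees' argument (see [6]). Put

$$J=\{j:h^2\le x_j\le\sqrt h\},\qquad d_j=K(x_{j+1}/h)-K(x_j/h),\qquad D=\sum_{j\in J}\frac{d_j}{a_j}\frac{\partial}{\partial\xi_j}.$$

Let $\chi=Dg=\sum_Jd_j\Phi_j$. Telescoping shows that $\chi(0)\to\alpha$ and $0\le\chi(x)\le K(\vartheta x/h)$. Since $\chi$ and $f_1$ have disjoint supports,

$$\int(Df)^2/f=4\int\chi^2+O(h^2)\le(4\beta+o(1))h.$$

The Cauchy–Schwarz inequality on each $[x_{j+1},x_j]$ and (3.1) give

$$\sum_Jd_j^2/a_j^2\le8\int_0^\infty h^{-2}K'(y/h)^2y^{2-q}\,dy=4(\alpha-\beta)nh.$$

Condition on $(\xi_j)_{j\notin J}$, which fixes $G$. Let $E'$ be the conditional expectation and $p$ the conditional joint density of $(\xi_j)_{j\in J}$ and $X_1,\ldots,X_n$. The scores of the $\xi_j$ and of the observations are orthogonal, so

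$$E'(D\log p)^2=\sum_JI_jd_j^2/a_j^2+nE'\int(Df)^2/f\le(4\alpha+o(1))nh.$$

For any bounded estimate $T_n$, integration by parts yields

$$E'\big[(T_n-f(0))D\log p\big]=E'Df(0)=2\alpha G+o(1).$$

By the Cauchy–Schwarz inequality, $E'(T_n-f(0))^2\ge(\alpha G^2+o(1))/(nh)$, uniformly in the conditioning variables. Take for $T_n$ the posterior mean and average. This gives $B_n(\pi_q)\ge(\alpha\sigma+o(1))/(nh)$. □

## 4. RESULTS

THEOREM. — *Let $(\varphi_n)$ be a split estimate satisfying (a)–(c), and suppose that (1.4) fails for every $q>1$. There are $c>0$ and $A<\infty$, depending only on $K,\kappa,s,L$, such that the following hold for all large $N$.*

*(i) For every prior $\pi$ on $\mathcal H$ there is $n\in[N,N^A]$ such that*

$$B_n(\pi)\le(1-c)\,r(\pi,\varphi_n).$$

*(ii) There are probability weights $\lambda_n$ and estimates $T_n$, $N\le n\le N^A$, such that*

$$\sum_n\lambda_nR(f,T_n)\le(1-c)\sum_n\lambda_nR(f,\varphi_n)\qquad\text{for every }f\in\mathcal H.$$

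*Proof of (i).* — Put $y_-=2^{\kappa/2-1}$ and $y_+=2^{-\nu/2}$, so that $1/2<y_-<y_+<1$. Choose $\eta>0$ such that $(2y-1)(1-y)\ge4\eta$ on $[y_-,y_+]$. Take $\tau$ and $S$ from Lemma 3, and set

$$c=\min\Big(\frac14,\frac{\eta\tau}{2|S|}\Big),\qquad A_1=\lceil2/\kappa\rceil,\qquad A_2=\lceil5/\nu\rceil,\qquad A=A_1A_2+1.$$

Let $i_0=\lceil\log_2N\rceil$, $i_1=A_1i_0$ and $i_2=A_2i_1$. Below, the meaning of "large $N$" does not depend on $\pi$.

Suppose that $B_n>(1-c)r(\pi,\varphi_n)$ throughout $[N,N^A]$. In this range (2.1) and (2.4) give

$$c'n^{\kappa-1}\le B_n\le Cn^{-\nu}.\tag{4.1}$$

Fix $i\in[i_0,i_2]$, and put

$$n=2^{i+2},\qquad N_t=\lceil n/t\rceil,\qquad m=\max_{t\in S}m(N_t)=o(n).$$

For large $N$ all the $N_t$ lie in $[N,N^A]$. Given $X_1,\ldots,X_m$, the bandwidths $h_t=\hat h_{N_t}$ are fixed, and the later observations are a sample from a density drawn from the posterior. Apply Lemma 3 to this posterior with $n_t=N_t-m$, and take expectations.

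The expectation of $B(t)$ is $B_{N_t}(\pi)$. That of $B(t)+e(t)$ is the risk under $\pi$ of the kernel estimate with bandwidth $h_t$ based on $X_{m+1},\ldots,X_{N_t}$. Given $f$ and $h_t$, this estimate has the same bias as $\varphi_{N_t}$, and its variance is larger by the factor $(N_t-m(N_t))/(N_t-m)=1+o(1)$. Hence

$$Ee(t)\le\Big(\frac{1+o(1)}{1-c}-1\Big)B_{N_t}\le2cB_{2^i}.$$

By the choice of $c$, (2.9) now yields

$$3B_{2^{i+1}}-2B_{2^{i+2}}-B_{2^i}\le2\eta B_{2^i}.$$

With $y_i=B_{2^{i+1}}/B_{2^i}$ this reads $y_{i+1}\ge F(y_i)$, where $F(y)=3/2-(1+2\eta)/(2y)$. The function $F$ is increasing, and on $[y_-,y_+]$

$$F(y)-y=\frac{(2y-1)(1-y)-2\eta}{2y}\ge\eta.$$

Consequently

$$y_i\ge y_-\quad\text{implies}\quad y_{i+1}\ge\min(y_i,y_+)+\eta.\tag{4.2}$$

If $y_i<y_-$ for all $i_0\le i<i_1$, then (4.1) gives

$$c'2^{(\kappa-1)i_1}\le C2^{(\kappa/2-1)(i_1-i_0)}.$$

This is false for large $N$, because $\kappa i_1/2\ge i_0$. So $y_i\ge y_-$ for some $i\in[i_0,i_1)$. By (4.2), and since $i_1>1/\eta+1$ for large $N$, we have $y_i\ge y_+$ for all $2i_1\le i<i_2$. A second use of (4.1) gives

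$$c'2^{-2i_1}2^{-\nu i_2/2}\le B_{2^{i_2}}\le C2^{-\nu i_2}.$$

As $\nu i_2\ge5i_1$, this too is false for large $N$.

*Proof of (ii).* — Let $\Pi$ be the convex set of finitely supported priors on $\mathcal H$. For $N\le n\le N^A$ the functions

$$G_n(\pi)=B_n(\pi)-(1-c)\,r(\pi,\varphi_n)$$

are finite and concave on $\Pi$. The vectors lying coordinatewise below $(G_n(\pi))_n$ for some $\pi\in\Pi$ therefore form a convex set. By (i) this set misses the open positive orthant. A separating hyperplane provides probability weights with $\sum\lambda_nG_n(\pi)\le0$ for all $\pi\in\Pi$.

The tuples $(T_n)$ of estimates with values in $[0,2]$ form a convex set, which is compact for the product of the weak\* topologies of the spaces $L^\infty(\mathbb R^n)$. The risk $R(f,T_n)$ is convex and lower semicontinuous on this set, being the supremum of $E_f[2U(T_n-f(0))-U^2]$ over bounded statistics $U$. Fan's minimax theorem [5] thus gives

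$$\min_{(T_n)}\ \sup_{\pi\in\Pi}\ \sum_n\lambda_n\big[r(\pi,T_n)-(1-c)\,r(\pi,\varphi_n)\big]=\sup_{\pi\in\Pi}\sum_n\lambda_nG_n(\pi)\le0.$$

Taking point masses for $\pi$ proves (ii). □

COROLLARY 1. — *Let $(\varphi_n)$ satisfy (a)–(c), with $K$ compactly supported or Gaussian. Then $\limsup_NV_N(\varphi)\le1-c$, where $c=c(K,\kappa)>0$, and $(\varphi_n)$ is not asymptotically Bayes for any prior on $\mathcal H$.*

*Proof.* — It suffices to exclude (1.4). If it holds, $\rho$ is analytic. By (A) and (2.7), the functions $|\hat k_\pm|^2$ then have an exponential moment, so $k_\pm$ agree almost everywhere with functions analytic on $\mathbb R$. If $K$ has compact support, these functions vanish on a half-line and hence everywhere. This contradicts $\int K=1$.

For the Gaussian kernel, divide each side of (1.4) by its limit as $u\to0$. The left-hand side becomes $(1+u^2)^{-1/2}=1-u^2/2+o(u^2)$ and the right-hand side becomes $1-u^{q-1}+o(u^{q-1})$. These differ for every $q$. □

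For $nh^5=C$ we may take $\kappa=1/6$, so the gain in Corollary 1 does not depend on $C$. By contrast, the gain at a single sample size is at most $D(K)/C$ for the kernels of [2]. Corollary 1 also covers the sample-splitting estimate in the closing remark of [2], provided $n\hat h^5$ is truncated at $n^b$ with $b<1$.

We now recall the full-sample estimate $f_n^*$. Let $K$ and $H$ be symmetric compactly supported kernels with integral $1$ and bounded second derivatives, and suppose that $\mu=\int x^2K\neq0$. Let $\delta$ be a constant multiple of $n^{-1/5+\varepsilon}$, and put

$$\tilde p_0=(n\delta)^{-1}\sum_{i\le n}H(X_i/\delta),\qquad \tilde p_2=(n\delta^3)^{-1}\sum_{i\le n}H''(X_i/\delta).$$

For $a,b>0$ define $\hat h$ by

$$n\hat h^5=\Big(n^{-a}\vee\frac{\beta\,\tilde p_0}{\mu^2\,\tilde p_2^{\,2}}\Big)\wedge n^b,\tag{4.3}$$

and set $f_n^*=\hat f_{n,\hat h}$.

COROLLARY 2. — *Let $0<\varepsilon<1/5$ and $0<b<5\varepsilon/2$. Then both conclusions of the Theorem hold for $f_n^*$, with $\mathcal F$ in place of $\mathcal H$ and with $c,A$ depending only on $K$. In particular $\limsup_NV_N(f^*)<1$.*

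*Proof.* — Let $m(n)=\lceil n/\log n\rceil$. Define $\check h$ by (4.3) with the same $n$ and $\delta$, but with the two pilot averages taken over the first $m(n)$ observations only. The split estimate $\varphi_n$ with bandwidth $\check h$ satisfies (a)–(c) with $\kappa=1/10$, and its kernel has compact support. It is therefore enough to show that

$$E_f(f_n^*-\varphi_n)^2=o(R(f,\varphi_n))\quad\text{uniformly on }\mathcal F.\tag{4.4}$$

Let $p_0,p_2$ be the expectations of the pilot estimates. Then $p_0=f(0)+o(1)$ and $p_2=\int H_\delta f''=O(1)$. Let $h_f$ be obtained by putting $p_0,p_2$ in (4.3), and let $\zeta=n^{-5\varepsilon/2}\log^2n$.

The pilot summands are $O(\delta^{-3})$ and have variance $O(\delta^{-5})$. By Bernstein's inequality, all four pilot estimates are within $\zeta$ of their expectations, except on an event of probability at most $C\exp(-c'\log^3n)$. Both $f_n^*$ and $\varphi_n$ are bounded by a power of $n$, so this event is negligible in (4.4).

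Outside it, $(n\hat h^5)^{-1/2}$ is the truncation of $|\mu\tilde p_2|/\sqrt{\beta\tilde p_0}$ to $[n^{-b/2},n^{a/2}]$. It therefore differs by $O(\zeta)$ from $(nh_f^5)^{-1/2}$, which is at least $n^{-b/2}$. The same holds for $\check h$. Hence both bandwidths lie in

$$W=[(1-\eta_n)h_f,\ (1+\eta_n)h_f],\qquad \eta_n=C\zeta n^{b/2}\to0.$$

In particular $R(f,\varphi_n)\ge c'/(nh_f)$, by (2.4).

The statistic $-h\,\partial_h\hat f_{n,h}$ has the form (1.1) with the kernel $(xK(x))'$. This kernel is bounded, even and compactly supported, and has integral $0$. For $h\in W$ the second moment of the statistic is thus $O(h^4+1/(nh))=O(n^b/(nh_f))$. It follows that

$$E_f\sup_{h\in W}(\hat f_{n,h}-\hat f_{n,h_f})^2\le|W|\int_WE_f(\partial_h\hat f_{n,h})^2\,dh\le\frac{Cn^{2b-5\varepsilon}\log^4n}{nh_f}=o\Big(\frac1{nh_f}\Big).$$

The same bound holds for the estimates based on the last $n-m(n)$ observations. Finally, at the fixed bandwidth $h_f$, the estimates from the two samples differ in mean square by $O(m(n)/n)/(nh_f)$. This proves (4.4). □

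Relation (1.2) is proved in [2] for $b<30\varepsilon/11$. The remaining range $5\varepsilon/2\le b<30\varepsilon/11$ is not covered by Corollary 2.

The last result shows that no value of $q$ can be dropped from the hypothesis of the Theorem on the classes $\mathcal H(s,L)$. It also shows that the stronger form of (1.2) becomes attainable once compact support is given up.

COROLLARY 3. — *Let $q>1$, and let $\varphi_n=\hat f_{n,h}$ with $K=K^{(q)}$ and $h=n^{-1/q}$. If $s<(q-1)/2$, then $(\varphi_n)$ is asymptotically Bayes for a fixed prior on $\mathcal H(s,L)$. If $q>5$, that is, if $nh^5=n^b$ with $b=1-5/q\in(0,1)$, then the prior can be taken on $\mathcal F$ and*

$$\lim_NV_N(\varphi)=1.$$

*Proof.* — The assertions about the prior follow from Section 3. For $q>5$, the supremum in (1.3) is at least the ratio of the $\pi_q$-averages of its numerator and denominator. Hence

$$1\ge V_N(\varphi)\ge\inf_{n\ge N}B_n(\pi_q)/r(\pi_q,\varphi_n),$$

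and the last quantity tends to $1$ by Lemma 4. □

*Remark.* — The constant in Corollary 1 has to depend on the kernel. Let $\tilde K$ be a bounded, even, compactly supported density with tail $\tilde Q(y)=\int_{|x|>y}\tilde K$, and let $h=n^{-1/q}$ with $q>5$. The first half of the proof of Lemma 4 bounds the risk of the corresponding estimate under $\pi_q$ by

$$\frac{\sigma+o(1)}{nh}\Big(\int\tilde K^2+\frac12\int_0^\infty y^{q-2}\tilde Q^2(y)\,dy\Big).$$

By (3.1), the bracket tends to $K^{(q)}(0)$ along smooth renormalized truncations of $K^{(q)}$. Smooth compactly supported kernels can thus bring $\liminf_NV_N$ arbitrarily close to $1$, although none of them reaches it.
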